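\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vep}{\varepsilon}
\renewcommand{\d}{\,{\rm d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\supp}{supp}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\title{\bf Non-universality of Gibbs measures under skewed disorder in mixed $p$-spin models}
\author{Claude}
\date{Autonomous unpublished manuscript}
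\maketitle

\begin{abstract}
We prove that two matching moments do not give total variation universality of the disorder-averaged Gibbs measures in mixed $p$-spin models with a $2$-spin term and an external field, at any temperature. The couplings are i.i.d.\ with zero mean, unit variance, finite fourth moment and nonzero third moment. For every $b>0$ and all large $N$, there is a field $h_N\in(0,b]$ at which the law of the magnetization of one replica differs by a constant from its law under Gaussian disorder. In generic models, the same happens along a subsequence of $N$ for a dense $G_\delta$ set of fixed small fields, and hence also inside the phase of replica symmetry breaking. In generic models at high temperature, the failure survives a Viana--Bray perturbation. The three matching moments in the universality theorem of Y.-T.\ Chen therefore cannot be reduced to two. The main tool is a bound of order $N^{-1/2}$ on the fluctuations of the magnetization. It holds for sub-Gaussian disorder at every temperature, on average over the field.

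\medskip
\noindent\emph{Keywords:} Mixed $p$-spin models; Universality; Total variation; Magnetization; Poincar\'e inequality; Parisi measure

\medskip
\noindent\emph{Mathematics Subject Classification:} 82D30, 60K35, 82B44
\end{abstract}

\tableofcontents

\section{Introduction}

In this paper, we ask how much of the disorder can be detected in a sample from a mean-field spin glass. The free energy and, in generic models, the law of finitely many spins depend in the limit only on two moments of the couplings. We show that the law of the whole configuration also depends on the third moment, and that this is so at every temperature.

We use the following models. For $p\ge2$ and $e=(i_1,\dots,i_p)\in\{1,\dots,N\}^p$, put $\gamma_e=\beta_pN^{-(p-1)/2}$ and $\sigma_e=\sigma_{i_1}\cdots\sigma_{i_p}$. For $\sigma\in\Sigma_N=\{-1,1\}^N$, set
\begin{equation}\label{model}
H_\xi(\sigma)=\sum_e\gamma_e\xi_e\sigma_e,\qquad m(\sigma)=\frac1N\sum_{i=1}^N\sigma_i,\qquad
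G_{\xi,h}(\sigma)=\frac{e^{H_\xi(\sigma)+Nhm(\sigma)}}{Z_\xi(h)} .
\end{equation}
Throughout the paper,
\[
\sum_{p\ge2}2^p\beta_p^2<\infty,\qquad \beta_2\ne0,
\]
and the couplings $\xi_e$ are i.i.d.\ copies of a variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$. The letter $g$ stands for standard Gaussian disorder. We write $\la\cdot\ra_{\xi,h}$ for the average over independent replicas $\sigma^1,\sigma^2,\dots$ drawn from $G_{\xi,h}$, and $R_{\ell,\ell'}=N^{-1}\sum_i\sigma^\ell_i\sigma_i^{\ell'}$ for their overlaps. The model is \emph{generic} if the constants and the monomials $x^p$ with $\beta_p\neq0$ span a dense subspace of $C[-1,1]$. The Sherrington--Kirkpatrick (SK) model has $\beta_p=0$ for $p\ge3$.

Universality of the free energy is due to Talagrand \cite{Tal}, Carmona and Hu \cite{CH} and Chatterjee \cite{Cha}, among others. For the Gibbs measures, Auffinger and W.-K.\ Chen \cite[Theorem~4.3]{AC16} proved that
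\begin{equation}\label{TV}
\lim_{N\to\infty}\ \sup_{F:\Sigma_N^n\to[-1,1]}\big|\E\la F\ra_{\xi,h}-\E\la F\ra_{g,h}\big|=0\qquad\text{for every }n,
\end{equation}
uniformly in $h$, when four moments of $\xi$ match those of $g$. Y.-T.\ Chen \cite{Chen} raised the question of whether fewer moments suffice. Theorem~3.1 of \cite{Chen} shows that two moments determine the limiting law of finitely many spins in generic models. Theorem~5.1 there obtains a version of \eqref{TV} from three matching moments and a finite fourth moment, after a small Viana--Bray Hamiltonian is added. Recently, Pei \cite{Pei} proved \eqref{TV} without dilution for bounded symmetric couplings in the critical SK model at zero field. All these conditions are sufficient ones. We know of no published result showing that the third moment is needed in \eqref{TV}.

We measure the failure of \eqref{TV} with one replica and a very small class of test functions:
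\begin{equation}\label{delta}
\delta_N(h)=\sup_{x\in\R}\big|\E G_{\xi,h}(m>x)-\E G_{g,h}(m>x)\big| .
\end{equation}
A nonzero third moment should move the magnetization by an amount of order $N^{-1/2}$. To see such a shift in \eqref{delta}, one has to know that the fluctuations of $m$, including those from sample to sample, are not of larger order. Overlap estimates of this precision are now available in the whole strict de Almeida--Thouless region of the Gaussian SK model \cite{KN}. When replica symmetry is broken, the usual argument by convexity and concentration of the free energy gives only $N^{-1/4}$.

Our first main result (Theorem~\ref{thm:fluct}) closes this gap. For sub-Gaussian disorder, any temperature parameters and any $b>0$,
\begin{equation}\label{intro:fluct}
\int_0^b\E\big\la|m-\E\la m\ra_{\xi,h}|\big\ra_{\xi,h}\d h\le \frac{C}{\sqrt N}.
\end{equation}
This is the order of the fluctuations for independent spins.

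The remaining results assume that $\E\xi^4<\infty$ and $\E\xi^3\ne0$. The second main result (Theorem~\ref{thm:unif}) applies to every model \eqref{model}, including the SK model. For each $b>0$ there is $a\in(0,b)$ such that
\begin{equation}\label{intro:unif}
\liminf_{N\to\infty}\ \max_{a\le h\le b}\delta_N(h)>0 .
\end{equation}
The third main result (Theorem~\ref{thm:fixed}) keeps the field fixed. In a generic model at any temperature, there is $h_0>0$ such that
\begin{equation}\label{intro:fixed}
\limsup_{N\to\infty}\delta_N(h)>0
\end{equation}
for all $h$ in a dense $G_\delta$ subset of $(0,h_0)$. If replica symmetry is broken at zero field, then it is broken at all small fields. Thus the weak universality in \cite[Theorem~3.1]{Chen} cannot be upgraded to total variation, even within the spin glass phase. For the SK model we prove \eqref{intro:fixed} for a dense $G_\delta$ set of fields above the de Almeida--Thouless line. Finally, Corollary~\ref{cor:VB} shows that \cite[Theorem~5.1]{Chen} becomes false if three matching moments are replaced by two. We do not prove \eqref{intro:fixed} for almost every field. For non-generic models in the spin glass phase, we prove only \eqref{intro:unif}.

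The idea behind \eqref{intro:fluct} is to restrict the Gibbs measure to a slice of fixed magnetization, and to condition the disorder on a sample from that slice. The conditional law is a log-concave tilt of a product measure. After smoothing the couplings, it satisfies a Poincar\'e inequality at every temperature, by a criterion of Helffer \cite{Hel} and Ledoux \cite{Led}. Since all points of a slice are equivalent under permutations, the ratio of the partition functions of two adjacent slices then concentrates. The identity that expresses this ratio as a Gibbs average is a form of the broad histogram relation \cite{OPH}. Convexity in the disorder has been used for free energy fluctuations in \cite{WKC23}, and conditioning arguments for low-temperature Gibbs samples appear in \cite{DS}. To show that the shift does not vanish, we use the cavity description of spin distributions \cite{Pan,AJ} and a quantitative form of the strict convexity argument in \cite{ACu}.

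\paragraph{Organization of the paper.}
Section~\ref{sec:fluct} bounds the fluctuations of the magnetization. Section~\ref{sec:free} studies the effect of the third moment on the free energy. These are combined in Section~\ref{sec:unif} to give \eqref{intro:unif}, and Section~\ref{sec:fixed} treats fixed fields and dilution. Section~\ref{sec:tools} contains three general estimates used along the way.

We call $\xi$ sub-Gaussian if $\E e^{c\xi^2}<\infty$ for some $c>0$. Constants $c,C>0$ may depend on $(\beta_p)$ and on the law of $\xi$, but not on $N$. We often use the bounds
\begin{equation}\label{sums}
\max_e\gamma_e^2\le\frac CN,\qquad
\sum_{e\ni i}\gamma_e^2\le C,\qquad
\sum_{e\ni i,j}\gamma_e^2\le\frac CN\ \ (i\ne j),\qquad
\sum_e\gamma_e^4+\sum_{e:\,p\ge3}|\gamma_e|^3\le C .
\end{equation}

\section{Fluctuations of the magnetization}\label{sec:fluct}

We first recall the Parisi formula. Let $\theta(q)=\sum_pp\beta_p^2q^{p-1}$ and $T=\theta(1)$. For a probability measure $\zeta$ on $[0,1]$, put $\alpha(t)=\zeta\{q:\theta(q)\le t\}$. Let $\Phi=\Phi_\zeta$ solve
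\begin{equation}\label{PDE}
\partial_t\Phi+\tfrac12\big(\Delta\Phi+\alpha(t)|\nabla\Phi|^2\big)=0,\qquad 0\le t\le T,
\end{equation}
in one space dimension, with $\Phi(T,x)=\log\cosh x$. Write $u=\partial_x\Phi$. The function $u$ is odd in $x$, and $|u|<1$ and $0\le\partial_xu\le1$. By \cite{PanP,CH,Cha}, $N^{-1}\E\log Z_\xi(h)$ converges to
\[
\cP(h)=\min_\zeta P(h,\zeta),\qquad
P(h,\zeta)=\log2+\Phi_\zeta(0,h)-\frac12\int_0^T\alpha(t)\theta^{-1}(t)\d t .
\]
The minimizer $\zeta_h$, called the Parisi measure, is unique \cite{ACu}. The function $\cP$ is even and convex, and $\cP(h)-h^2/2$ is concave. Hence $\cP'$ exists, is $1$-Lipschitz, and equals $u_{\zeta_h}(0,h)\in(-1,1)$.

Let $K(\sigma)=N(1+m(\sigma))/2$ be the number of positive spins, and put
\[
F^\xi_k(h)=\E G_{\xi,h}(K>k),\qquad 0\le k<N .
\]
The next theorem says that, on average over $k$, the function $F_k^\xi$ passes from near $0$ to near $1$ in a window of width $O(N^{-1/2})$.

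\begin{thm}\label{thm:fluct}
Let $\xi$ be sub-Gaussian and let $\bar h>0$. There is a constant $C$, depending only on $\bar h$, $(\beta_p)$ and the law of $\xi$, such that for all $0\le a<b\le\bar h$, $\delta\in[0,1]$ and $N$,
\begin{equation}\label{window}
\sum_{k=0}^{N-1}\int_a^b\min\big\{\delta,F_k^\xi(h),1-F^\xi_k(h)\big\}\d h\le C\delta^{1/3}(b-a)\sqrt N+C_{a,b},
\end{equation}
where $C_{a,b}$ does not depend on $N$ or $\delta$. In particular, \eqref{intro:fluct} holds.
\end{thm}

\begin{proof}[\bf Proof.]
The sum $\sum_k\min\{F_k^\xi,1-F_k^\xi\}$ is the mean absolute deviation of $K$ from its median under $\E G_{\xi,h}$. So \eqref{intro:fluct} follows from \eqref{window} with $\delta=1$. In proving \eqref{window}, we may take $N$ large.

\step1 We first smooth the disorder. Take a smooth, compactly supported probability density with first three moments $0$, $1$ and $2\E\xi^3$, and average it with the standard Gaussian density $\varphi$. The result has the form $w\varphi$, where $w$ is smooth, $w\ge1/2$, and $w=1/2$ outside a compact set. It has the same first three moments as $\xi$. By Lemma~\ref{lem:comp}, changing to this law alters $F_k$ and $1-F_k$ by bounded factors. We therefore assume that $\xi$ has density $w\varphi$, and we drop $\xi$ from the notation.

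Put $\vartheta=\min\{b-a,(1-\cP'(\bar h))/4\}$ and
\[
I_j=\big\{k:\ \cP'(a)-j\vartheta\le 2k/N-1\le\cP'(b)+j\vartheta\big\},\qquad j=1,2 .
\]
Then $|I_2|\le3(b-a)N$. Also $\min\{k,N-k\}\ge cN$ on $I_2$, with $c$ independent of $a$ and $b$. We claim that
\begin{equation}\label{local}
\sup_{a\le h\le b}\E G_h(K\notin I_1)\le C_{a,b}/N .
\end{equation}
Choose $s>0$ with $\cP(b+s)-\cP(b)\le s(\cP'(b)+\vartheta/2)$. For $h\le b$, monotonicity in the field and Markov's inequality give
\[
G_h\big(m>\cP'(b)+\vartheta\big)\le e^{-sN(\cP'(b)+\vartheta)}Z(b+s)/Z(b).
\]
By the Efron--Stein inequality, $\Var\log Z\le CN$. So the right side is at most $e^{-s\vartheta N/4}$ outside an event of probability $O(1/N)$. The lower tail is handled in the same way.

\step2 We now compare adjacent slices. Let
\[
W_k=\sum_{\sigma:K(\sigma)=k}e^{H(\sigma)},\qquad
Q_k=\frac{(k+1)W_{k+1}}{(N-k)W_k},\qquad \rho_k=\E Q_k .
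\]
We show that for $k\in I_2$,
\begin{equation}\label{slice}
\E Q_k^6+\E Q_k^{-6}\le C,\qquad \Var Q_k\le \frac CN,\qquad|\rho_{k+1}-\rho_k|\le \frac CN .
\end{equation}
It suffices to prove this with the Hamiltonian truncated to $p\le p_0$, with constants independent of $p_0$. The sixth moment bounds then allow $p_0\to\infty$ at fixed $N$.

Let $\la\cdot\ra_k$ be the Gibbs average on $\{K=k\}$. Let $\sigma^{(i)}$ be $\sigma$ with spin $i$ reversed, and put
\[
\Delta_i=H(\sigma^{(i)})-H(\sigma)=-2\sum_{e\in E_i}\gamma_e\xi_e\sigma_e,\qquad
A=\frac1{N-k}\sum_{i:\sigma_i=-1}e^{\Delta_i}.
\]
Here $E_i$ is the set of $e$ in which $i$ occurs an odd number of times. Each point of $\{K=k+1\}$ is obtained from $k+1$ points of $\{K=k\}$ by one reversal. Hence $Q_k=\la A\ra_k$.

Fix $\sigma$ with $K(\sigma)=k$, and define a new law of the disorder by
\[
\d\pi=\binom Nk\frac{e^{H(\sigma)}}{W_k}\d\P .
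\]
Permutations of the sites preserve $\P$ and act transitively on the slice. So $\pi$ is a probability measure, and $\E\la f\ra_k=\int f(\cdot,\sigma)\d\pi$ whenever $f$ is invariant under simultaneous permutation of disorder and spins. The function $\psi=H(\sigma)-\log W_k$ is concave in the disorder, with $|\partial_e\psi|\le2|\gamma_e|$ and $|\partial_e^2\psi|\le\gamma_e^2$. Lemmas~\ref{lem:tilt} and~\ref{lem:poinc} therefore apply to $\pi$.

Lemma~\ref{lem:tilt} gives $\int e^{6\Delta_i}\d\pi\le C$, and so $\E Q_k^6\le C$ by Jensen's inequality. The same argument bounds $\E Q_k^{-6}$, because $1/Q_k$ is the $\la\cdot\ra_{k+1}$-average of $(k+1)^{-1}\sum_{i:\sigma_i=1}e^{\Delta_i}$. Next, by the Cauchy--Schwarz inequality,
\[
|\nabla A|^2\le\frac4{(N-k)^2}\sum_e\gamma_e^2\Big(\sum_{i\in e:\,\sigma_i=-1}e^{\Delta_i}\Big)^2
\le\frac{4\sum_pp^2\beta_p^2}{(N-k)^2}\sum_{i:\sigma_i=-1}e^{2\Delta_i}.
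\]
Lemma~\ref{lem:poinc} now gives
\[
\Var Q_k\le\E\la(A-\rho_k)^2\ra_k=\Var_\pi A\le C/N .
\]

For the last bound in \eqref{slice}, reverse two spins $i\ne j$. The energy changes by $\Delta_i+\Delta_j+\Delta_{ij}$, where $\Delta_{ij}=4\sum_{e\in E_i\cap E_j}\gamma_e\xi_e\sigma_e$. Counting as before,
\[
\E Q_kQ_{k+1}=\frac1{(N-k)(N-k-1)}\sum_{i\ne j:\,\sigma_i=\sigma_j=-1}\int e^{\Delta_i+\Delta_j+\Delta_{ij}}\d\pi .
\]
Apply Lemma~\ref{lem:tilt} to the measure proportional to $e^{\Delta_i+\Delta_j}\d\pi$. By \eqref{sums}, deleting $\Delta_{ij}$ changes each integral by a factor $1+O(1/N)$. Restoring the terms $i=j$, we get
\[
\E Q_kQ_{k+1}=\int A^2\d\pi+O(1/N)=\rho_k^2+O(1/N).
\]
By the variance bound, the left side is also $\rho_k\rho_{k+1}+O(1/N)$. Since $\rho_k\ge1/\E Q_k^{-1}\ge c$, this proves \eqref{slice}.

\step3 Define deterministic weights $\overline W_l=\binom Nl\prod_{j<l}\rho_j$. For $k\in I_1$, let
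\[
L_k(h)=\log\frac{\sum_{l\in I_2,\,l>k}W_le^{2hl}}{\sum_{l\in I_2,\,l\le k}W_le^{2hl}},
\]
and define $\overline L_k$ in the same way from $\overline W$. We claim that
\begin{equation}\label{steep}
\overline L_k'(h)\ge c\sqrt N\qquad\text{for all }h\in\R .
\end{equation}
Give $l\in I_2$ the weight $p_l=\overline W_le^{2hl}$. Then $\overline L_k'/2$ is the difference between the conditional means of $l$ given $l>k$ and given $l\le k$. By \eqref{slice}, the second differences of $\log p_l$ are $O(1/N)$.

Put $n=\lceil\sqrt N\rceil$, so that $[k-2n,k+2n]\cap\mathbb Z\subset I_2$. If $p_{k+1}\ge p_k$, then $p_{l+n}\ge cp_l$ for $k<l\le k+n$. In this case the first conditional mean is at least $k+cn$. If $p_{k+1}<p_k$, then $p_{l-n}\ge cp_l$ for $k-n<l\le k$. In this case the second conditional mean is at most $k-cn$. This proves \eqref{steep}.

\step4 Let $\vep_j=\log(Q_j/\rho_j)$. Since $|\vep_j|\le|Q_j-\rho_j|(Q_j^{-1}+\rho_j^{-1})$, H\"older's inequality and \eqref{slice} give $\|\vep_j\|_{3/2}\le CN^{-1/2}$ for $j\in I_2$. Let $\vep_k^*$ be the largest average of $|\vep_j|$ over a subinterval of $I_2$ containing $k$. The discrete Hardy--Littlewood maximal inequality gives $\sum_{k\in I_2}\E(\vep_k^*)^{3/2}\le C|I_2|N^{-3/4}$. By H\"older's inequality,
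\begin{equation}\label{HL}
\sum_{k\in I_1}\|\vep_k^*\|_{3/2}\le C|I_2|N^{-1/2}.
\end{equation}

For $l\in I_2$, the logarithms of $W_l/W_k$ and $\overline W_l/\overline W_k$ differ by at most $2|l-k|\vep_k^*$. Consequently,
\[
\overline L_k(h-\vep_k^*)\le L_k(h)\le\overline L_k(h+\vep_k^*).
\]
Let $h_k$ be the zero of $\overline L_k$. If $\vep_k^*\le|h-h_k|/2$, then by \eqref{steep}, $L_k(h)$ has the sign of $h-h_k$ and $|L_k(h)|\ge c\sqrt N|h-h_k|$. With \eqref{local}, we obtain for $k\in I_1$ and $h\in[a,b]$ that
\begin{align*}
\min\{F_k(h),1-F_k(h)\}
&\le\frac{C_{a,b}}N+e^{-c\sqrt N|h-h_k|}+\P\big(\vep_k^*>|h-h_k|/2\big)\\
&\le\frac{C_{a,b}}N+\Big(\frac{\omega_k}{|h-h_k|}\Big)^{3/2},
\end{align*}
where $\omega_k=C(N^{-1/2}+\|\vep_k^*\|_{3/2})$. For $k\notin I_1$, the left side is at most $C_{a,b}/N$ by \eqref{local}. Finally,
\[
\int_\R\min\{\delta,(\omega_k/|t|)^{3/2}\}\d t=6\omega_k\delta^{1/3}.
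\]
Summing over $k$ and using \eqref{HL} proves \eqref{window}.
\end{proof}

\section{Free energies under skewed disorder}\label{sec:free}

The third moment enters the free energy through $\E\phi(\la\sigma_1\sigma_2\ra)$, where
\[
\phi(x)=x-x^3 .
\]
Indeed, for any $\{-1,1\}$-valued variable $S$, the third derivative of $y\mapsto\log\la e^{yS}\ra$ at $0$ is $-2\phi(\la S\ra)$. In this section we show that this contribution does not vanish when $h>0$.

Let $G$ be a probability measure on a hypercube, with average $\la\cdot\ra_G$. Let $z_1,z_2$ be independent centered Gaussian fields on the hypercube with covariance $\theta(R_{1,2})$. Define
\begin{equation}\label{cav}
\cC_h(G)=\E_z\,\phi\left(\frac{\la\sinh(h+z_1)\sinh(h+z_2)\ra_G}{\la\cosh(h+z_1)\cosh(h+z_2)\ra_G}\right).
\end{equation}
This vanishes at $h=0$, by the symmetry $z_1\mapsto-z_1$. The $h$-derivative of the ratio is the covariance of $\sigma_1\sigma_2$ and $\sigma_1+\sigma_2$ for two added spins. As $|\phi'|\le2$ on $[-1,1]$,
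\begin{equation}\label{upper}
|\cC_h(G)|\le4|h| .
\end{equation}

Call $\zeta$ \emph{discrete} if its support is finite and contains $0$ and $1$. Then \eqref{cav} also makes sense for the Ruelle probability cascade with overlap law $\zeta$. Let $\Psi_\zeta(t,x;y)$ solve \eqref{PDE} for $x\in\R^2$, with terminal value
\[
f_y(x)=\log\frac14\sum_{\sigma_1,\sigma_2=\pm1}e^{\sigma_1x_1+\sigma_2x_2+y\sigma_1\sigma_2}.
\]
For discrete $\zeta$, \cite[Theorem~2.9]{Pan} gives
\begin{equation}\label{RPC}
\Psi_\zeta(0,x;y)=\E\log\big\la\exp f_y(x_1+z_1,x_2+z_2)\big\ra_G ,
\end{equation}
where $G$ is the cascade. Hence $\E\cC_h(G)$ is equal to
\[
\cC(h,\zeta):=-\tfrac12\,\partial_y^3\Psi_\zeta\big(0,(h,h);0\big).
\]
This function is even in $h$ and vanishes at $h=0$.

\begin{lem}\label{lem:stab}
All derivatives of $\Psi_\zeta$ of positive order in $(x,y)$ are bounded, uniformly in $t$ and $\zeta$. Given $\zeta$ and $\zeta'$, put
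\begin{equation}\label{Gamma}
\Gamma(t)=\int_t^T\big(\alpha(s)-\alpha'(s)\big)\d s,
\end{equation}
where $\alpha'$ corresponds to $\zeta'$, and let $\|\Gamma\|$ be its norm in $L^2[0,T]$. For every derivative $\partial$ in $(x,y)$,
\begin{equation}\label{stab}
\big|\partial(\Psi_\zeta-\Psi_{\zeta'})(t,x;y)\big|\le C_\partial\big(|\Gamma(t)|+\|\Gamma\|\big).
\end{equation}
The same statements hold for $\Phi$.
\end{lem}

\begin{proof}[\bf Proof.]
It is enough to treat discrete measures, since \eqref{stab} then extends everything to weak limits. By \eqref{RPC} and its analogue started at time $t$, the derivatives of $\Psi_\zeta$ are expected cumulants of $\sigma_1$, $\sigma_2$ and $\sigma_1\sigma_2$. They are therefore bounded.

Put $B=\frac12|\nabla\Psi_{\zeta'}|^2$ and
\[
\mathcal L=\partial_t+\tfrac12\Delta+\tfrac\alpha2(\nabla\Psi_\zeta+\nabla\Psi_{\zeta'})\cdot\nabla .
\]
Subtracting the two equations gives $\mathcal L(\Psi_\zeta-\Psi_{\zeta'})=-(\alpha-\alpha')B$. So the bounded function $U=\Psi_\zeta-\Psi_{\zeta'}-\Gamma B$ satisfies
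\[
\mathcal LU=-\Gamma\,\mathcal LB,\qquad U(T,\cdot)=0 .
\]
By \eqref{PDE}, the function $\mathcal LB$ and the drift of $\mathcal L$ are bounded, with all their derivatives in $(x,y)$. Differentiate the equation for $U$ and apply the maximum principle and Gronwall's inequality. This gives $|\partial U|\le C_\partial\int_0^T|\Gamma|$, and \eqref{stab} follows. The claims for $\Phi$ follow from $\Psi(t,x;0)=\Phi(t,x_1)+\Phi(t,x_2)$.
\end{proof}

We use two standard facts about overlap arrays. First, a limiting array that satisfies the Ghirlanda--Guerra identities for all $p\ge1$ is nonnegative, and its law is determined by the law $\zeta$ of $R_{1,2}$. It is the limit of the cascade arrays of any discrete measures tending to $\zeta$ \cite[Chapter~2]{Pan}. We call it the array of $\zeta$. Second, a cavity expression such as $\E\cC_h(G)$ can be approximated, uniformly in $G$, by expectations of continuous functions of finitely many overlaps; see \cite[Chapter~1]{Pan} or Step~4 of the proof of \cite[Theorem~3.1]{Chen}. Together with Lemma~\ref{lem:stab}, these facts give
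\begin{equation}\label{cont}
\E\cC_h(G_N)\to\cC(h,\zeta)\quad\text{if the overlaps under $G_N$ converge in law to the array of $\zeta$.}
\end{equation}

For a Brownian motion $B$, let $X$ solve
\[
\d X_t=\alpha(t)u(t,X_t)\d t+\d B_t,\qquad X_0=h.
\]
By It\^o's formula, $\d u(t,X_t)=\partial_xu(t,X_t)\d B_t$, and $\partial_xu(t,X_t)$ is a supermartingale \cite{ACu}. The generator of $X$ maps $\cosh2x$ to at most $4\cosh2x$. Hence $\E[\cosh^2X_T\mid X_t=x]\le e^{4T}\cosh^2x$, and Jensen's inequality gives
\begin{equation}\label{sech}
\partial_xu(t,x)\ge\E[\sech^2X_T\mid X_t=x]\ge e^{-4T}\sech^2x .
\end{equation}

\begin{lem}\label{lem:pos}
For all $h>0$ and all $\zeta$,
\[
\cC(h,\zeta)\ge\underline c(h):=e^{-22T}\frac{\tanh^3h}{\sinh2h}.
\]
\end{lem}

\begin{proof}[\bf Proof.]
We may assume that $\zeta$ is discrete. Reweight the cascade by $\cosh(h+z_1)\cosh(h+z_2)$. The Bolthausen--Sznitman invariance (\cite{BS}, \cite[Theorem~4.4]{Pan}; see also \cite{AJ}) describes the result, after a relabeling of the tree. The fields $h+z_1$ and $h+z_2$ are independent of each other and of the new weights. Each of them consists of the values at time $T$ of copies of $X$, indexed by the leaves. Two copies with overlap $q$ agree up to time $\theta(q)$ and then evolve independently.

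The ratio in \eqref{cav} is the reweighted average of $\tanh(h+z_1)\tanh(h+z_2)$. Its mean is therefore $m_0^2$, where $m_0=u(0,h)\ge e^{-4T}\tanh h$ by \eqref{sech}. Its third moment is an average, over triples of leaves, of the squares of numbers
\[
m_3=\E[u(t,X_t)v(X_t)],\qquad v(x)=\E[u(t',X_{t'})^2\mid X_t=x].
\]
Here $t\le t'$ are the two branching times of the triple. The function $v$ is even. By Jensen's inequality and \eqref{sech}, $0\le v\le1-e^{-4T}\sech^2$.

Let $\tau$ be the time at which $X$ first hits $0$. The drift of $X$ is odd, so for even $f$,
\[
\Lambda(f):=\E[u(t,X_t)f(X_t)]=\E[u(t,X_t)f(X_t);\tau>t].
\]
Thus $\Lambda$ is a positive functional with $\Lambda(1)=m_0$, and $0\le m_3\le m_0$. For $x\ge0$ we have $u(t,x)\le\min\{1,x\}\le2\tanh x$. It follows that $u\cosh^2x\le\sinh2x$ there, and that the generator maps $\sinh2x$ to at most $6\sinh2x$. Therefore $\Lambda(\cosh^2)\le e^{6T}\sinh2h$. By the Cauchy--Schwarz inequality,
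\[
m_0-m_3\ge e^{-4T}\Lambda(\sech^2)\ge\frac{e^{-4T}m_0^2}{\Lambda(\cosh^2)}\ge\frac{e^{-10T}m_0^2}{\sinh2h}.
\]
Since $m_0^2-m_3^2\ge m_0(m_0-m_3)$, the lemma follows.
\end{proof}

For the SK model, put $\beta=\sqrt2|\beta_2|$. For $h>0$, let $q=q(h)$ be the unique solution of $q=\E\tanh^2(h+\beta\sqrt q\,g)$, and put $r_j(h)=\E\tanh^j(h+\beta\sqrt q\,g)$. The strict de Almeida--Thouless condition is
\begin{equation}\label{AT}
\beta^2\,\E\sech^4(h+\beta\sqrt q\,g)<1 .
\end{equation}

\begin{prop}\label{prop:free}
Let $\xi$ be bounded with $\kappa=\E\xi^3\ne0$. For $h>0$, define $d_N(h)$ by
\[
\E\log Z_\xi(h)-\E\log Z_g(h)=-\frac{\kappa\beta_2^3}3\sqrt N\,d_N(h).
\]
\begin{enumerate}
\item[\rm(1)] In every model, $\underline c(h)\le\liminf_Nd_N(h)\le\limsup_Nd_N(h)\le4h$.
\item[\rm(2)] In a generic model, $d_N(h)\to\cC(h,\zeta_h)$.
\item[\rm(3)] In the SK model under \eqref{AT}, $d_N(h)\to r_1(h)^2-r_3(h)^2$.
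\end{enumerate}
\end{prop}

\begin{proof}[\bf Proof.]
{\bf Step 1.} Under $\E_t$, let the couplings be i.i.d., each having the law of $\xi$ with probability $t$ and the law of $g$ otherwise. Let $f_e(x)$ be $\E_t\log Z$ with the coupling $e$ set to $x$. For a Hamiltonian truncated to $p\le p_0$,
\[
\frac{\rm d}{{\rm d}t}\E_t\log Z=\sum_e\big(\E f_e(\xi)-\E f_e(g)\big)=\sum_e\Big(\frac\kappa6f_e'''(0)+O(\gamma_e^4)\Big).
\]
Here $f_e'''(0)=-2\gamma_e^3\E_t\phi(\la\sigma_e\ra)+O(\gamma_e^4)$. By \eqref{sums}, the errors and the terms with $p\ge3$ contribute $O(1)$. Integrate in $t$, use the symmetry between sites, and let $p_0\to\infty$. This gives
\begin{equation}\label{lind}
d_N(h)=\int_0^1\E_t\phi(\la\sigma_1\sigma_2\ra)\d t+O(N^{-1/2}).
\end{equation}

The integrand is the expectation of a bounded function of three replicas. Replace the couplings that involve site $1$ or site $2$ by Gaussian ones. By Taylor's formula, the cost is at most $C\sum_{e\ni1\text{ or }2}|\gamma_e|^3=O(N^{-1/2})$. These couplings now form a Gaussian field. Its covariance differs by $O(1/N)$ from that of $\sigma_1z_1+\sigma_2z_2$, where $z_1,z_2$ are the fields in \eqref{cav} on the other $N-2$ sites. Gaussian interpolation between the two fields costs $O(1/N)$. Summing over $\sigma_1$ and $\sigma_2$, we obtain
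\begin{equation}\label{dN}
d_N(h)=\int_0^1\E_t\cC_h(G')\d t+O(N^{-1/2}),
\end{equation}
where $G'$ is the Gibbs measure with sites $1$ and $2$ deleted. The upper bound in (1) follows from \eqref{upper}.

\step2 For the lower bound, we enforce the Ghirlanda--Guerra identities conditionally on the disorder. Let $s_N=N^{1/8}$ and $Y=\sum_{p\ge1}2^{-p}x_pY_p$. Here the $Y_p$ are centered Gaussian fields with covariances $R_{1,2}^p$, the $x_p$ are uniform on $[1,2]$, and all are independent. Adding $s_NY$ to the Hamiltonian changes $\E\log Z$ by at most $s_N^2=o(\sqrt N)$.

Step~1 applies to the perturbed model. In it, replacing $Y$ by its version on $N-2$ sites costs $O(s_N^2/N)$. So \eqref{dN} holds, with error $o(1)$, when $G'$ is replaced by $\widetilde{G'}$. Here $\widetilde G$ denotes the measure proportional to $e^{s_NY}G$. Since $G'$ is independent of $Y$, it suffices to prove that
\begin{equation}\label{anyG}
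\liminf_{N\to\infty}\E\cC_h(\widetilde G_N)\ge\underline c(h)
\end{equation}
for every deterministic sequence of strictly positive probability measures $G_N$ on $\Sigma_{N-2}$.

Given $x=(x_p)$, the standard deviation of $\log\la e^{s_NY}\ra_{G_N}$ is $O(s_N)=o(s_N^2)$, by Gaussian concentration. Under this condition, \cite[Theorem~3.2]{Pan} states that the error in each Ghirlanda--Guerra identity tends to zero on average over $x$. As $|\cC_h|\le1$, the event $\E[\cC_h(\widetilde G_N)\mid x]\le\E\cC_h(\widetilde G_N)+\vep$ has probability at least $\vep/3$ for $\vep\in(0,1)$. We can therefore choose deterministic $x^N$ along which all the identities hold in the limit and
\[
\E[\cC_h(\widetilde G_N)\mid x=x^N]\le\E\cC_h(\widetilde G_N)+o(1).
\]
Every subsequential limit of the resulting overlaps is the array of some $\zeta$. Now \eqref{anyG} follows from \eqref{cont} and Lemma~\ref{lem:pos}.

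\step3 In a generic model, the overlaps under $G'$ converge to the array of $\zeta_h$, for any i.i.d.\ disorder with zero mean and unit variance. This is shown in Steps~1 and~5 of the proof of \cite[Theorem~3.1]{Chen}. Thus (2) follows from \eqref{dN}, \eqref{cont} and dominated convergence.

In the Gaussian SK model, $\E\la\mathbf 1\{|R_{1,2}-q|>\vep\}\ra\le C_\vep e^{-c_\vep N}$, uniformly on compact sets of $(\beta,h)$ with $h>0$ satisfying \eqref{AT} \cite[(1.17)]{KN}. This applies to $G'$, whose inverse temperature is $\beta\sqrt{1-2/N}$. By Lemma~\ref{lem:comp}, passing to $\E_t$ costs a factor $e^{C\sqrt N}$ at most. Hence $d_N(h)\to\cC(h,\delta_q)$. For $\zeta=\delta_q$, the function $\Psi_\zeta(\theta(q),\cdot\,;y)-f_y$ is a constant independent of $y$, and \eqref{PDE} is the heat equation before time $\theta(q)=\beta^2q$. So $\cC(h,\delta_q)=r_1^2-r_3^2$.
\end{proof}

\section{Non-universality at every temperature}\label{sec:unif}

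We first turn a difference of free energies into a lower bound for \eqref{delta}.

\begin{lem}\label{lem:sep}
Let $\xi$ be bounded with $\E\xi^3\ne0$, and let $\bar h,s>0$. There is $\delta_*>0$ with the following property. If $0<a<b\le\bar h$ and $\liminf_N|d_N(b)-d_N(a)|\ge s(b-a)$, then
\[
\liminf_{N\to\infty}\max_{a\le h\le b}\delta_N(h)\ge\delta_* .
\]
\end{lem}

\begin{proof}[\bf Proof.]
Since $\partial_h\E\log Z=2\sum_kF_k-N$,
\[
\frac{|\kappa\beta_2^3|}3\sqrt N\,|d_N(b)-d_N(a)|\le2\sum_k\int_a^b|F_k^\xi-F_k^g|\d h .
\]
Suppose that $\delta=\max_{[a,b]}\delta_N\le1/2$. Any $x,y\in[0,1]$ with $|x-y|\le\delta\le1/2$ satisfy
\[
|x-y|\le\min\{\delta,x,1-x\}+\min\{\delta,y,1-y\}.
\]
Theorem~\ref{thm:fluct}, applied to $\xi$ and to $g$, gives $|d_N(b)-d_N(a)|\le C\delta^{1/3}(b-a)+o(1)$. Here $C$ does not depend on $a$ or $b$. Take $\delta_*=\min\{1/2,(s/C)^3\}$.
\end{proof}

\begin{thm}\label{thm:unif}
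Consider any model \eqref{model} with $\beta_2\ne0$. Suppose that $\E\xi^4<\infty$ and $\E\xi^3\neq0$. Then for every $b>0$ there is $a\in(0,b)$ such that
\[
\liminf_{N\to\infty}\max_{a\le h\le b}\delta_N(h)>0 .
\]
\end{thm}

\begin{proof}[\bf Proof.]
By Carath\'eodory's theorem, some finitely supported law has the same first four moments as $\xi$. By Lemma~\ref{lem:comp}, changing to this law alters $\delta_N(h)$ by $o(1)$, uniformly in $h$. So we may assume that $\xi$ is bounded.

Take $a=\underline c(b)/8$, which lies in $(0,b)$. By Proposition~\ref{prop:free}(1),
\[
\liminf_N\big(d_N(b)-d_N(a)\big)\ge\underline c(b)-4a>0,
\]
and Lemma~\ref{lem:sep} applies.
\end{proof}

\section{Non-universality at fixed external fields}\label{sec:fixed}

The constant $\delta_*$ in Lemma~\ref{lem:sep} does not depend on the length of the interval. This allows a category argument wherever the limit of $d_N$ has slope bounded away from zero. The next proposition supplies such a slope for small fields, without any assumption on the type of replica symmetry breaking.

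\begin{prop}\label{prop:slope}
There are $h_0,c_0>0$, depending only on $(\beta_p)$, such that
\[
\cC(h',\zeta_{h'})-\cC(h,\zeta_h)\ge c_0h(h'-h)\qquad\text{whenever }0<h\le h_0\text{ and }h<h'\le2h .
\]
\end{prop}

\begin{proof}[\bf Proof.]
Define $\Gamma$ by \eqref{Gamma} with $\zeta=\zeta_h$ and $\zeta'=\zeta_{h'}$.

\step1 We show that for all $h,h'\in[0,1]$,
\begin{equation}\label{Lip}
\|\Gamma\|\le C|h-h'| .
\end{equation}
Since $\partial_h^2P\le1$ and $\cP$ is convex,
\begin{equation}\label{excess}
P(h,\zeta')\le\cP(h')+\cP'(h')(h-h')+\tfrac12(h-h')^2\le P(h,\zeta)+\tfrac12(h-h')^2 .
\end{equation}
For a lower bound, let $X$ and $u$ correspond to $(h,\zeta)$, and put $v_t=u(t,X_t)$. The control representation in \cite{ACu} gives
\[
\Phi_{\zeta'}(0,h)\ge\E\Big[\log\cosh\Big(h+B_T+\int_0^T\alpha'v\d t\Big)-\frac12\int_0^T\alpha'v^2\d t\Big],
\]
with equality when $\zeta'=\zeta$. The argument of $\log\cosh$ is $X_T-S$, where
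\[
S=\int_0^T(\alpha-\alpha')v\d t=\Gamma(0)v_0+\int_0^T\Gamma(t)\,\partial_xu(t,X_t)\d B_t,\qquad|S|\le T .
\]
Expand $\log\cosh$ at $X_T$ and use $\E[v_t\tanh X_T]=\E v_t^2$. This yields
\[
P(h,\zeta')-P(h,\zeta)\ge\frac12\int_0^T(\alpha'-\alpha)\big(\E v_t^2-\theta^{-1}(t)\big)\d t+\frac{e^{-2T}}2\E[S^2\sech^2X_T].
\]
The first term on the right is the directional derivative of $P(h,\cdot)$ at its minimizer \cite[Theorem~2]{WKC17}, so it is nonnegative.

Put $D=\Gamma(0)^2v_0^2+\|\Gamma\|^2$. By \eqref{sech}, $\E S^2\ge cD$. By the Burkholder--Davis--Gundy inequality, $\E S^4\le CD^2$. Since
\[
(\E S^2)^2\le\E[S^2\sech^2X_T]\,(\E S^4)^{1/2}(\E\cosh^4X_T)^{1/2},
\]
we get $P(h,\zeta')-P(h,\zeta)\ge cD$. With \eqref{excess}, this proves \eqref{Lip}.

As $\Gamma$ is $1$-Lipschitz, \eqref{Lip} implies that $\sup|\Gamma|\to0$ when $h'-h\to0$. In particular, $\zeta_h$ is weakly continuous in $h$.

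\step2 We show that as $h\downarrow0$, uniformly in $h'\in(h,2h]$,
\begin{equation}\label{Gamma0}
h\,|\Gamma(0)|=o(1)\,(h'-h).
\end{equation}
With $X$ and $u$ corresponding to $(h,\zeta_h)$, put
\[
V_h(t)=\E u(t,X_t)^2=u(0,h)^2+\int_0^t\E\big[\partial_xu(s,X_s)^2\big]\d s .
\]
It is known that $V_h(\theta(q))=q$ for every $q\in\supp\zeta_h$ \cite[Proposition~1]{WKC17}, and that $0\in\supp\zeta_0$ \cite[Theorem~1]{ACp}. Let $q_h=\min\supp\zeta_h$ and $t_h=\theta(q_h)$. By weak continuity, $q_h\to0$ as $h\to0$. Put $\chi=\partial_xu_{\zeta_0}(0,0)$. By Lemma~\ref{lem:stab}, \eqref{PDE} and Step~1,
\begin{equation}\label{chi}
V_h'(t)\to\chi^2\qquad\text{as }(t,h)\to(0,0).
\end{equation}

Suppose first that $\theta'(0)\chi^2\ge1$. By \eqref{sech} and \eqref{chi},
\[
q_h=V_h(t_h)\ge ch^2+(1-o(1))q_h .
\]
So $q_h/h^2\to\infty$, and hence $t_h/h^2\to\infty$. The function $\Gamma$ is constant on $[0,t_h\wedge t_{h'}]$. Thus $|\Gamma(0)|\le\|\Gamma\|/\sqrt{t_h\wedge t_{h'}}$, and \eqref{Gamma0} follows from \eqref{Lip}.

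Suppose now that $\theta'(0)\chi^2<1$. By \eqref{chi}, there is $\eta>0$ such that $q\mapsto q-V_h(\theta(q))$ has derivative at least $c$ on $[0,\eta]$, for all small $h$. Its value at $0$ is at least $-h^2$. So $q_h\le Ch^2$, and $q_h$ is the only point of $\supp\zeta_h$ in $[0,\eta]$.

It follows that $\Gamma$ is affine on $[t_h\vee t_{h'},\theta(\eta)]$, and so it is bounded there by $C\|\Gamma\|$. It is constant on $[0,t]$, where $t=t_h\wedge t_{h'}$. Therefore
\begin{equation}\label{G0}
|\Gamma(0)|=|\Gamma(t)|\le C\|\Gamma\|+|t_h-t_{h'}| .
\end{equation}
The equations for $q_h$ and $q_{h'}$, with the lower bound on the derivative, give
\[
|t_h-t_{h'}|\le C|V_h(t)-V_{h'}(t)|=C\big|\E u_\zeta(t,h+B_t)^2-\E u_{\zeta'}(t,h'+B_t)^2\big|,
\]
because neither diffusion has a drift before time $t$. Both $u_\zeta$ and $u_{\zeta'}$ are odd and $1$-Lipschitz in $x$. By Lemma~\ref{lem:stab},
\[
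|u_\zeta(t,x)-u_{\zeta'}(t,x)|\le C|x|\big(|\Gamma(0)|+\|\Gamma\|\big).
\]
As $t\le Ch^2$, we obtain
\[
|t_h-t_{h'}|\le Ch(h'-h)+Ch^2\big(|\Gamma(0)|+\|\Gamma\|\big).
\]
Insert this in \eqref{G0} and use \eqref{Lip}. For small $h$ we get $|\Gamma(0)|\le C(h'-h)$, which implies \eqref{Gamma0}.

\step3 The function $\cC(\cdot,\zeta)$ is even, vanishes at $0$, and has bounded derivatives by Lemma~\ref{lem:stab}. Hence, uniformly in $\zeta$,
\[
\cC(h,\zeta)=A_\zeta h^2+O(h^4),\qquad\partial_h\cC(h,\zeta)=2A_\zeta h+O(h^3).
\]
Lemma~\ref{lem:pos} gives $A_\zeta\ge e^{-22T}/2$. So $\cC(h',\zeta')-\cC(h,\zeta')\ge ch(h'-h)$ for small $h$. On the other hand, by \eqref{stab}, \eqref{Lip} and \eqref{Gamma0},
\[
|\cC(h,\zeta')-\cC(h,\zeta)|\le Ch^2\big(|\Gamma(0)|+\|\Gamma\|\big)=o(h)(h'-h).
\]
These two estimates prove the proposition.
\end{proof}

\begin{thm}\label{thm:fixed}
Suppose that $\beta_2\ne0$, $\E\xi^4<\infty$ and $\E\xi^3\ne0$. In each of the following cases, $\limsup_N\delta_N(h)>0$ for all $h$ in a dense $G_\delta$ subset of $\mathcal I$.
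\begin{enumerate}
\item[\rm(1)] The model is generic, and $\mathcal I=(0,h_0)$ with $h_0$ as in Proposition~\ref{prop:slope}.
\item[\rm(2)] The model is the SK model, and $\mathcal I\subset(0,\infty)$ is an open half-line on which \eqref{AT} holds.
\end{enumerate}
In particular, \eqref{TV} fails with $n=1$ at each of these fields.
\end{thm}

\begin{proof}[\bf Proof.]
As in the proof of Theorem~\ref{thm:unif}, we may assume that $\xi$ is bounded. By Proposition~\ref{prop:free}, $d_N$ converges on $\mathcal I$ to a function $d$. We claim that $\mathcal I$ is covered, apart from a countable set, by countably many compact intervals $J$ on each of which
\[
|d(b)-d(a)|\ge s_J|b-a|\qquad\text{for some }s_J>0 .
\]
In case (1), this is Proposition~\ref{prop:slope}. In case (2), the $q$-derivative of $\E\tanh^2(h+\beta\sqrt q\,g)$ is at most the left side of \eqref{AT}. So $q(h)$ and $d(h)$ are analytic on $\mathcal I$, by the implicit function theorem. The function $d$ is positive and tends to $0$ as $h\to\infty$. Hence $d'$ has only isolated zeros, and the claim follows.

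Fix such an interval $J$. By Lemma~\ref{lem:sep}, there is $\delta_*>0$ such that $\liminf_N\max_{[a,b]}\delta_N\ge\delta_*$ for every nondegenerate $[a,b]\subset J$. Each $\delta_N$ is continuous. So for every $n$, the set
\[
\bigcup_{N\ge n}\{h\in J:\delta_N(h)>\delta_*/2\}
\]
is open and dense in $J$. The fields in $\mathcal I$ with $\delta_N(h)\to0$ therefore form a meager set, and Baire's theorem completes the proof.
\end{proof}

If $\zeta_0$ is not a point mass, then neither is $\zeta_h$ for small $h$, by the weak continuity proved above. In that case Theorem~\ref{thm:unif} and Theorem~\ref{thm:fixed}(1) give fields at which replica symmetry is broken.

We turn to dilution. The Viana--Bray Hamiltonian in \cite{Chen} is
\[
H'=\beta'\sum_{i\le\Pi}J_i\sigma_{e_i},
\]
where $\Pi$ is Poisson with mean $\lambda$, the $e_i$ are uniform on $\{1,\dots,N\}^2$, and the $J_i$ are bounded and i.i.d. All these variables are independent of each other and of the disorder. We write $\la\cdot\ra'$ for the Gibbs average after $H'$ is added.

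\begin{cor}\label{cor:VB}
Consider a generic model with $\beta_2\neq0$ and $\theta'(1)<1$. Suppose that $\E\xi^4<\infty$ and $\E\xi^3\ne0$. There are $h,\delta>0$ and $N_k\to\infty$ such that, for all fixed $\lambda>0$ and $\beta'\in\R$,
\[
\liminf_{k\to\infty}\ \sup_{F:\Sigma_{N_k}\to[-1,1]}\big|\E\la F\ra'_{\xi,h}-\E\la F\ra'_{g,h}\big|\ge\delta .
\]
Consequently, the hypothesis $\E\xi^3=0$ cannot be removed from \cite[Theorem~5.1]{Chen}.
\end{cor}

\begin{proof}[\bf Proof.]
By Theorem~\ref{thm:fixed}, we can choose $h$, $\delta$ and $N_k$ with $\delta_{N_k}(h)\ge\delta$. It suffices to show that a fixed number of random bonds changes $\E\la F\ra$ by $o(1)$, uniformly in $|F|\le1$.

The map $q\mapsto V_h(\theta(q))$ has derivative at most $\theta'(1)<1$, so $\zeta_h$ is a point mass. By Step~1 of the proof of \cite[Theorem~3.1]{Chen}, $R_{1,2}$ converges in probability to a constant under both disorders. This persists when finitely many bonds are added, since they change the Gibbs weights by bounded factors.

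Adding one more bond $y\sigma_e$ changes $\la F\ra$ by $c_e\la F(\sigma_e-\la\sigma_e\ra)\ra$, where $c_e=\tanh y/(1+\la\sigma_e\ra\tanh y)$ is bounded. By the Cauchy--Schwarz inequality, the square of the average change over $e$ is at most
\begin{align*}
\frac1{N^4}\sum_{e,e'}c_ec_{e'}\Cov(\sigma_e,\sigma_{e'})
&\le C\Big(\frac1{N^4}\sum_{e,e'}\Cov(\sigma_e,\sigma_{e'})^2\Big)^{1/2}\\
&=C\big\la R_{1,2}^4-2R_{1,2}^2R_{1,3}^2+R_{1,2}^2R_{3,4}^2\big\ra^{1/2},
\end{align*}
where the covariances are taken under the Gibbs measure. The right side tends to zero in mean. This proves the first assertion.

Theorem~5.1 of \cite{Chen} allows $\lambda=\lambda_j$ with $\lambda_j\to\infty$, and it takes the limits $k\to\infty$, $j\to\infty$ and $\beta'\to0$ in this order. Its remaining hypothesis on these parameters is the convergence of certain free-energy increments as functions of $\beta'$. These functions vanish at $0$ and are uniformly Lipschitz, so the hypothesis holds after passing to subsequences in $k$ and $j$. The first assertion then contradicts the conclusion of that theorem for $n=1$.
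\end{proof}

\section{Comparison and tilting of product measures}\label{sec:tools}

This section proves the three estimates used above. The multiplicative comparison in the first lemma goes back to Talagrand \cite{Tal}; see also \cite[Lemma~2.1]{Pei}. Its last assertion is the estimate of \cite{AC16}, for a reference law that need not be Gaussian.

\begin{lem}\label{lem:comp}
Let $\xi$ and $\eta$ have zero mean and unit variance, and fix $n$. The following hold uniformly in $h$ and in $F:\Sigma_N^n\to[0,1]$.
\begin{enumerate}
\item[\rm(1)] If $\xi$ and $\eta$ are sub-Gaussian, then $\E\la F\ra_{\xi,h}\le e^{C\sqrt N}\E\la F\ra_{\eta,h}$. If also $\E\xi^3=\E\eta^3$, then the factor $e^{C\sqrt N}$ can be replaced by $C$.
\item[\rm(2)] If the first four moments of $\xi$ and $\eta$ are finite and equal, then $\E\la F\ra_{\xi,h}-\E\la F\ra_{\eta,h}\to0$.
\end{enumerate}
\end{lem}

\begin{proof}[\bf Proof.]
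Replace the couplings one at a time. Let $f(x)$ be $\la F\ra$ as a function of the coupling $e$. Then $|f^{(j)}|\le C_j|\gamma_e|^jf$, and
\[
e^{-2n|\gamma_ex|}f(0)\le f(x)\le e^{2n|\gamma_ex|}f(0).
\]
In case (1), suppose that the moments of order less than $r$ agree. Taylor's formula gives
\[
|\E f(\xi)-\E f(\eta)|\le C|\gamma_e|^rf(0)\le C|\gamma_e|^r\E f(\eta).
\]
The total factor is at most $\exp(C\sum_e|\gamma_e|^r)$. Take $r=3$ or $r=4$.

In case (2), each replacement costs at most $C\gamma_e^4\,\E[\xi^4\min\{1,|\gamma_e\xi|\}]$, plus the same term for $\eta$. The sum over $e$ tends to zero by \eqref{sums} and dominated convergence.
\end{proof}

In the next two lemmas, $\P$ is the law of finitely many of the couplings $(\xi_e)$, and $\pi$ is the probability measure proportional to $e^\psi\d\P$, for a smooth function $\psi$. The constants do not depend on the number of couplings.

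\begin{lem}\label{lem:tilt}
Let $\xi$ be sub-Gaussian. Suppose that $|\partial_e\psi|\le L|\gamma_e|$ and $|a_e|\le L|\gamma_e|$ for all $e$. Then for every set $E$ of indices,
\[
\Big|\log\int\exp\Big(\sum_{e\in E}a_e\xi_e\Big)\d\pi\Big|\le C_L\sum_{e\in E}\gamma_e^2 .
\]
\end{lem}

\begin{proof}[\bf Proof.]
Let $\pi_t$ be the tilt of $\pi$ by $\exp(t\sum_{e\in E}a_e\xi_e)$. The logarithm equals $\int_0^1\sum_{e\in E}a_e\int\xi_e\d\pi_t\d t$. Under $\pi_t$ and given the other couplings, $\xi_e$ has the law of $\xi$ tilted by $e^{f}$, for some $f$ with $|f(x)|\le2L|\gamma_ex|$. Its conditional mean is therefore $\E[\xi(e^{f(\xi)}-1)]/\E e^{f(\xi)}=O(|\gamma_e|)$.
\end{proof}

\begin{lem}\label{lem:poinc}
Let $\xi$ have a density $w\varphi$ as in Step~1 of the proof of Theorem~\ref{thm:fluct}. Suppose that $\psi$ is concave and that $|\partial_e^2\psi|\le\gamma_e^2$ for all $e$. Then for all large $N$ and all smooth $f$,
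\[
\Var_\pi f\le2\,\frac{\sup w}{\inf w}\int|\nabla f|^2\d\pi .
\]
\end{lem}

\begin{proof}[\bf Proof.]
We use the following criterion (\cite{Hel}, \cite[Proposition~3.1]{Led}). Let $e^{-V}$ be a smooth probability density whose one-dimensional conditional laws all have spectral gap at least $s$. Suppose that the Hessian of $V$, with its diagonal replaced by zero, is everywhere at least $-r\,{\rm Id}$. Then $e^{-V}$ has spectral gap at least $s-r$.

Each conditional density of $\pi$ is $w$ times a log-concave tilt of $\varphi$. By the Brascamp--Lieb inequality and bounded perturbation, we may take $s=\inf w/\sup w$. The off-diagonal Hessian is that of the convex function $-\psi$, so we may take $r=\max_e\gamma_e^2$. By \eqref{sums}, $r\le s/2$ for large $N$.
\end{proof}

\end{document}
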